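# NONEXISTENCE OF EXACT NONPARAMETRIC TWO-SAMPLE PROCEDURES FOR AFFINE EQUIVARIANT MEASURES OF LOCATION

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, $m+n=N$, are drawn from unknown continuous distributions $F$ and $G$, and that conclusions are wanted about

$$\Delta=\mu(G)-\mu(F),\tag{0.1}$$

where $\mu$ is a measure of location. Writing a random variable for its distribution, we ask of $\mu$ only that

$$\mu(aX+b)=a\mu(X)+b\qquad(a>0,\ b\text{ real}).\tag{0.2}$$

We call a test of $\Delta=0$ *exact* (or similar) if its rejection probability is equal to $\alpha$ throughout the hypothesis. A confidence set is exact if its coverage probability is always equal to $1-\alpha$. Conservative procedures are thus not exact in our sense. Randomization is allowed.

If $F$ and $G$ differ only by a shift, or if both are symmetric, the differences $Y_i-X_i$ are symmetric about the shift, and the sign test provides exact procedures. The estimates of Hodges and Lehmann [8], [10] were designed for such models. Høyland [9] examined three estimates when both assumptions are dropped:

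- the difference $\hat\Delta$ of the sample means, which estimates a difference of means;
- the difference $\Delta^*$ of two one-sample Hodges–Lehmann estimates, which estimates a difference of pseudomedians;
- the two-sample Hodges–Lehmann estimate $\Delta^{**}$, which estimates the median of $Y-X$.

The shift itself he defined as the difference between the medians. All these parameters except the median of $Y-X$ have the form (0.1).

With one sample, both the median and the pseudomedian have exact confidence bounds for all continuous distributions. One is therefore led to ask whether some choice of $\mu$ gives the two-sample problem an exact solution, and if not, how closely one can be approached. We prove the following.

(i) *There is no such choice.* For every $\mu$ satisfying (0.2) and all fixed sample sizes, an exact or unbiased test of $\Delta=0$ has power $\alpha$ at every pair of densities. There is no bounded exact confidence interval for $\Delta$ and no median unbiased estimate. No continuity, monotonicity or measurability of $\mu$ is assumed. The conclusion holds even when the two shapes are known to lie in an arbitrarily small smooth neighborhood of the normal one, with locations and scales unknown. The statement on exact tests extends to $k$ samples (Theorem 2.1, Corollary 2.1).

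(ii) *Exactness forces intransitivity.* If an antisymmetric, affine equivariant measure of shift has a median unbiased estimate or a bounded exact interval in such a model, then there are three distributions each of which it declares to lie to the right of the preceding one, in a cycle (Corollary 2.2).

(iii) *For the difference between medians, the best attainable error is $N^{-1/4}$, up to logarithmic factors.* Let the sample sizes be comparable. A one-sided confidence bound which is asymptotically efficient at the normal distribution has, for some $F$ and $G$, a coverage error of at least $c(N\log N)^{-1/4}$ (Corollary 3.1). Conversely, there is a randomized bound whose coverage lies between $1-\alpha$ and $1-\alpha+CN^{-1/4}\log N$ for all continuous $F$ and $G$. It is efficient whenever the densities are positive and Lipschitz near the medians (Theorem 3.2).

For normal samples with unequal variances, Scheffé [16] gave exact tests. Linnik [11] showed that nonrandomized exact tests based on the sufficient statistics must be irregular. The closest nonparametric precedent is the theorem of Bahadur and Savage [2], which excludes even conservative inference about a mean. It rests on the sensitivity of the mean to remote tails, and it does not apply to the median or to other robust measures.

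For two medians, Fligner and Rust [5] and Chung and Romano [4] have tests that are exact when $F=G$ and asymptotically valid under regularity conditions. Goldman and Kaplan [6] obtain higher order accuracy for smooth densities, and Schlag [17] gives conservative finite-sample tests. Lumley and Gillen [12] showed that transitive tests are essentially comparisons of one-sample summaries; (ii) concerns whether such comparisons can be exact.

Our starting point, that an expectation is a polynomial in the underlying distribution, is classical (see Bickel and Lehmann [3]). The use of analyticity in Section 3.1 is akin to that of Hirano and Porter [7] in their work on nondifferentiable parameters.

## 1. General remarks

**1.1. The model.** Fix an everywhere positive, absolutely continuous density $f_0$ with integrable derivative, an integer $r\ge1$, and $0<\epsilon<1$. Let $E$ be the separable Banach space of real $C^r$ functions $u$ which vanish at infinity together with their first $r$ derivatives, with norm $\max_{i\le r}\sup|u^{(i)}|$. Put

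$$f_u=f_0(1+u),\qquad u\in E.\tag{1.1}$$

Let $\mathfrak F$ be the class of distributions of $aX+b$, where $a>0$, $b$ is real, and $X$ has density proportional to $f_u$ for some $\|u\|<\epsilon$. For instance, if $f_0$ is normal, $r\ge2$ and $\epsilon$ is small, all members of $\mathfrak F$ are log-concave and have normal tails.

DEFINITION. *A measure of location is any real function $\mu$ on $\mathfrak F$ which satisfies (0.2).*

Nonexistence results for $\mathfrak F$ carry over to every larger class.

**1.2. Some definitions and lemmas.** Let $B$ be the complex space $L^1(\mathbb R)$. The operators

$$T_tf(x)=f(x-t),\qquad D_af(x)=a^{-1}f(x/a)\quad(a>0)$$

are isometries of $B$ onto itself, and $D_aT_t=T_{at}D_a$. For each $f\in B$ the map $t\mapsto T_tf$ is continuous. It is continuously differentiable if $f$ is absolutely continuous with integrable derivative.

Below, "subspace" means finite-dimensional subspace. A *form* of degree $d$ on a complex Banach space is a function $Q$ whose restriction to every subspace is a homogeneous polynomial of degree $d$, and for which

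$$\|Q\|=\sup_{\|f\|\le1}|Q(f)|<\infty .$$

By polarization a form comes from a bounded symmetric multilinear function, and so it is smooth. The zero set $Z(Q)$ of a nonzero form is closed and nowhere dense.

DEFINITION. *A form of positive degree is prime if its restriction to some subspace is irreducible. A prime $Q$ divides a form $R$ if $Z(Q)\subset Z(R)$.*

Factors of homogeneous polynomials are homogeneous. Hence a form which is irreducible on one subspace is irreducible on every larger one. By Hilbert's Nullstellensatz, $Q$ divides $R$ if and only if it does so in the ordinary sense on every subspace on which $Q$ is irreducible.

The first lemma goes back to Mazur and Orlicz [14]. We include a proof.

LEMMA 1.1. *Let $R$ be a nonzero form of degree $d>0$ on $B$. Then*

(i) *$R$ has at most $d$ pairwise nonproportional prime divisors, and*

(ii) *$R$ is a product of primes.*

PROOF. Given finitely many such divisors, restrict to a subspace on which they are irreducible and pairwise nonproportional and on which $R\ne0$. This gives (i).

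For (ii) we may suppose that $R(v)=1$ for some $v$. On each subspace containing $v$, factor $R$ into irreducible polynomials equal to 1 at $v$. The number of factors, counted with multiplicity, cannot increase when the subspace is enlarged. Among the subspaces minimizing this number, choose one, $V_0$, with the most distinct factors.

For $V\supset V_0$, restriction is then a bijection from the irreducible factors on $V$ to those on $V_0$, and it preserves multiplicities. Each factor on $V_0$ therefore extends consistently to a function $A$ on $B$. The polynomial $x\mapsto A(f+xv)$ is monic, and its roots are roots of the monic polynomial $R(f+xv)$. These roots are bounded for $\|f\|\le1$. Hence $\|A\|<\infty$. q.e.d.

LEMMA 1.2. *Let $Q_j$ be primes of a common degree, with bounded norms, which converge pointwise to a nonzero form $Q$. Suppose that $Q_j$ divides $R_j$, where the $R_j$ are forms of a common positive degree which converge in norm to $R\neq0$. Then $\|Q_j-Q\|\to0$.*

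PROOF. Write $R=\prod_iA_i^{e_i}$ with pairwise nonproportional primes $A_i$. Choose a subspace $V$ on which $Q\ne0$ and on which the $A_i$ are irreducible and pairwise nonproportional.

Let $(f_j)$ be any sequence in the unit ball. Every subsequence has a further subsequence along which, as polynomials in $(v,x)\in V\times\mathbb C$,

$$A_i(v+xf_j)\to\tilde A_i(v,x),\qquad Q_j(v+xf_j)\to\tilde Q(v,x).$$

By the convergence in norm, $R_j(v+xf_j)\to\prod\tilde A_i^{e_i}$.

We have $\tilde Q(v,0)=Q(v)$, so $\tilde Q\neq0$. The polynomials $R_j(v+xf_j)/Q_j(v+xf_j)$ therefore have bounded coefficients, and in the limit $\tilde Q$ divides $\prod\tilde A_i^{e_i}$. Each $\tilde A_i$ is irreducible, being homogeneous with the irreducible restriction $\tilde A_i(v,0)=A_i(v)$. Consequently

$$\tilde Q=c\prod\tilde A_i^{k_i}.\tag{1.2}$$

Putting $x=0$ shows that $c$ and the $k_i$ are determined by the restriction of $Q$ to $V$. The form $Q^*=c\prod A_i^{k_i}$ thus depends neither on $(f_j)$ nor on the subsequence.

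Putting $(v,x)=(0,1)$ in (1.2) gives $Q_j(f_j)-Q^*(f_j)\to0$ along the subsequence. Since the choices were arbitrary, $\|Q_j-Q^*\|\to0$. Pointwise convergence gives $Q^*=Q$. q.e.d.

The last lemma expresses the fact that a single translation parameter cannot in general solve two independent equations.

LEMMA 1.3. (i) *If $Q$ is a nonzero form, then $\{u:Q(f_u)=0\}$ is nowhere dense in $E$.*

(ii) *If $Q$ is a prime which does not divide the form $R$, then*

$$\{u:\ Q(T_tf_u)=R(T_tf_u)=0\text{ for some real }t\}\tag{1.3}$$

*is of the first category in $E$.*

PROOF. The complex linear span of $\{f_0u:u\in E\}$ is dense in $B$. If the closed set in (i) contained a ball, the polynomial $Q(f_0+\cdot)$ would vanish on this span, and hence everywhere. This proves (i).

For (ii), normalize $Q$ so that $Q(v)=1$ for some $v\in B$. Consider the resultant

$$S(f)=\prod_xR(f+xv),$$

where $x$ runs over the roots of $Q(f+xv)=0$, with multiplicity. By the theorem on symmetric functions, $S$ is a form. It satisfies $S(f+yv)=S(f)$ for all $y$, and it vanishes on $Z(Q)\cap Z(R)$. It is not identically zero, because $Q$ and $R$ are relatively prime on a sufficiently large subspace.

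Let $f\in Z(Q)\cap Z(R)$. Since $Q(v)\neq0$, some directional derivative $A_1=\partial_v^{\,j}Q$, $j\ge0$, satisfies $A_1(f)=0$ and $\partial_vA_1(f)\ne0$.

Fix a countable dense subset of $B$. Among the iterated derivatives of $S$ in directions from this set, take one of least order which is nonzero at $f$. Omitting its last differentiation gives a form $A_2$ with $A_2(f)=0$ and $dA_2(f)\neq0$. As $\partial_vA_2=0$, the differentials $dA_1(f)$ and $dA_2(f)$ are linearly independent.

Only countably many pairs $(A_1,A_2)$ arise in this way. Fix one, and let $\Omega$ be the set of $(u,t)$ such that $A_1$ and $A_2$ vanish at $T_tf_u$ with independent differentials. It suffices to show that the projection of $\Omega$ on $E$ is of the first category.

At a given point of $\Omega$, the density noted above allows us to choose $v_1,v_2\in E$ with

$$\det\big[dA_i(T_tf_u)\,(T_t(f_0v_j))\big]_{i,j=1,2}\ne0 .$$

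This persists on a closed neighborhood $W\times I$ of the point, where $I$ is a compact interval. The set

$$\Gamma=\{u\in W:\ A_1(T_tf_u)=A_2(T_tf_u)=0\text{ for some }t\in I\}$$

is closed.

On any plane $u=u_0+x_1v_1+x_2v_2$, the pair $(A_1,A_2)$ is a $C^1$ function of $(x_1,x_2,t)$. Within $W\times I$ its derivative in $(x_1,x_2)$ has real rank two. By the implicit function theorem its zeros there lie locally on $C^1$ curves $(x_1(t),x_2(t),t)$. So $\Gamma$ meets each such plane in a set of measure zero, and is nowhere dense. By separability, countably many of the neighborhoods $W\times I$ cover $\Omega$. q.e.d.

## 2. Nonexistence of exact procedures

**2.1. Tests.** A test is a Borel function $\psi$ of the observations with values in $[0,1]$. Throughout, $0<\alpha<1$.

THEOREM 2.1. *Let $\mu$ be a measure of location on $\mathfrak F$. Let independent samples of sizes $n_1,\dots,n_k$, $k\ge2$, be drawn from $F_1,\dots,F_k$. Suppose that*

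$$E\psi=\alpha\quad\text{whenever }F_1,\dots,F_k\in\mathfrak F\text{ and }\mu(F_1)=\dots=\mu(F_k).\tag{2.1}$$

*Then $E\psi=\alpha$ for all absolutely continuous $F_1,\dots,F_k$.*

The idea is as follows. If a nontrivial test exists, $\mu$ is in part determined by a polynomial equation $Q=0$. Scale equivariance keeps the translates of $Q$ at a fixed distance from $Q$ in norm. The existence of the test makes them converge to $Q$ in norm.

PROOF. For $g_1,\dots,g_k\in B$ define

$$\beta(g_1,\dots,g_k)=\int(\psi-\alpha)\prod_{i=1}^k\prod_{l=1}^{n_i}g_i(x_{il})\,dx_{il}.\tag{2.2}$$

This is a form in each argument, and we must show that $\beta=0$. Let $L$ be the set of positive multiples of densities of members of $\mathfrak F$ with $\mu=0$. By (0.2) and (2.1), $D_aL=L$ and

$$\beta(T_tg_1,\dots,T_tg_k)=0\qquad(g_1,\dots,g_k\in L,\ t\text{ real}).\tag{2.3}$$

If no nonzero form vanishes on $L$, we obtain $\beta=0$ by freeing one argument at a time. Assume therefore that a form $R_0\ne0$ vanishes on $L$.

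(a) *Scale invariance.* Call a prime $Q$ *essential* if it divides every form that vanishes on $L\cap Z(Q)$. Every essential prime divides $R_0$. Up to constant factors there are thus only finitely many, say $s$.

Since $D_aL=L$, the maps $Q\mapsto Q\circ D_a$ give an action of the multiplicative group $(0,\infty)$ on these $s$ classes. Every positive number is an $s!$-th power, so the action is trivial. As $D_a$ is an isometry, every essential prime satisfies

$$Q\circ D_a=\chi(a)Q,\qquad|\chi(a)|=1.\tag{2.4}$$

(b) *Choice of a prime.* Write $Q_t=Q\circ T_{-t}$. We claim that for some essential $Q$ and some $t$, $Q_t$ is not proportional to $Q$.

Suppose the contrary. For each $u$ with $\|u\|<\epsilon$, a translate of $f_u$ belongs to $L$. By Lemma 1.1 this translate belongs to $L\cap Z(Q)$ for one of the finitely many prime factors $Q$ of $R_0$. There are two cases.

- If $Q$ is essential, our supposition gives $Q(f_u)=0$.
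- If $Q$ is not essential, there is a form $R$, depending only on $Q$, which vanishes on $L\cap Z(Q)$ and is not divisible by $Q$. Then $u$ belongs to (1.3).

By Lemma 1.3 the ball $\|u\|<\epsilon$ is of the first category. This contradicts Baire's theorem and proves the claim.

Fix such a $Q$. From (2.4) we get $Q_{at}\circ D_a=\chi(a)Q_t$. Hence, for every constant $c$,

$$\|Q_{at}-cQ\|=\|Q_t-cQ\|\qquad(a>0).\tag{2.5}$$

The values $t$ for which $Q_t$ is proportional to $Q$ form a proper subgroup of the real line. By (2.5) it is closed under positive multiples, so it is $\{0\}$. The primes $Q_t$ are therefore pairwise nonproportional, and

$$\|Q_t-Q\|=\|Q_1-Q\|>0\qquad\text{for all }t>0.\tag{2.6}$$

Since $Q$ is essential, (2.3) extends from $L\cap Z(Q)$ to $Z(Q)$, one argument at a time. Thus $\beta$ vanishes on $Z(Q_t)^k$ for every $t$.

(c) *Conclusion.* We prove the following by induction on $k\ge1$.

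*Let $\beta$ be an integral of the type (2.2), with any bounded complex kernel in place of $\psi-\alpha$. If $\beta$ vanishes on $Z(Q_{t_j})^k$ for a sequence $t_j$ decreasing strictly to zero, then $\beta=0$.*

For $k=1$ this follows from Lemma 1.1(i). Let $k\ge2$, and suppose that $\beta^*=\beta(f^*,\cdot,\dots,\cdot)$ is nonzero for some $f^*$. Choose $v$ with $Q(v)\ne0$. After discarding finitely many $j$ we have $Q_{t_j}(v)\neq0$, and, by the induction hypothesis, $\beta^*$ does not vanish identically on $Z(Q_{t_j})^{k-1}$.

For $g=(g_2,\dots,g_k)$ and $h=1,2,\dots$ put

$$P_{jh}(g)=\sum\beta^*(g_2+x_2v,\dots,g_k+x_kv)^h,$$

where each $x_i$ runs over the roots of $Q_{t_j}(g_i+xv)=0$, with multiplicity. By symmetry in each set of roots, $P_{jh}$ is a form on $B^{k-1}$.

If $g\in Z(Q_{t_j})^{k-1}$ and $\beta^*(g)\ne0$, the numbers whose powers are summed are not all zero, and so neither are their power sums. Hence for each $j$ some $P_{jh}$ is a nonzero form. By Baire's theorem there is a single $g$ at which none of these chosen forms vanishes. For this $g$ we can select roots $x_{ij}$ such that

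$$R_j=\beta(\,\cdot\,,g_2+x_{2j}v,\dots,g_k+x_{kj}v)$$

is nonzero at $f^*$, for every $j$.

Now $R_j$ vanishes on $Z(Q_{t_j})$, that is, $Q_{t_j}$ divides $R_j$. Expansion in powers of the $x_{ij}$ shows that all the $R_j$ lie in one finite-dimensional space of forms. A subsequence of $R_j/\|R_j\|$ therefore converges in norm to a nonzero form.

Moreover $\|Q_{t_j}\|=\|Q\|$, and $Q_{t_j}\to Q$ pointwise. Lemma 1.2 gives $\|Q_{t_j}-Q\|\to0$ along the subsequence, contrary to (2.6). q.e.d.

**2.2. Unbiased tests, confidence sets and estimates.** We return to two samples.

COROLLARY 2.1. *Let $\mu$ be a measure of location, let $\Delta$ be given by (0.1), and let $F$ and $G$ range over $\mathfrak F$. The following hold for all $m$ and $n$.*

(i) *If $E\psi\le\alpha$ when $\Delta=0$ and $E\psi\ge\alpha$ when $\Delta>0$, then $E\psi=\alpha$ for all pairs of densities.*

(ii) *A confidence set which always covers $\Delta$ with probability $1-\alpha$ covers every real number with probability $1-\alpha$. In particular it cannot be almost surely bounded below, or almost surely bounded above.*

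(iii) *No real-valued estimate $D$ satisfies both $P(D\le\Delta)\ge\frac12$ and $P(D\ge\Delta)\ge\frac12$ for all $F$ and $G$.*

PROOF. (i) The power is continuous under translation of $G$, so that (2.1) holds.

(ii) For fixed $d$, reject when the set computed from the $X_i$ and the $Y_j+d$ fails to contain $d$. This test satisfies (2.1), which gives the first assertion. The second follows on letting $d\to-\infty$ or $d\to+\infty$.

(iii) We would have $P(D>d)\le\frac12$ for $\Delta=d$ and $P(D>d)\ge\frac12$ for $\Delta>d$. After translation of the second sample, (i) gives $P(D>d)=\frac12$ for every real $d$, which is impossible. q.e.d.

The median of $Y-X$ escapes this corollary. The estimate $Y_1-X_1$ is median unbiased for it, and the randomized sign test on the $Y_i-X_i$ is exact. The next result shows that its well-known intransitivity is shared by every measure of shift that escapes.

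DEFINITION. *A measure of shift is a real function $\delta$ on $\mathfrak F\times\mathfrak F$ such that $\delta(G,F)=-\delta(F,G)$ and*

$$\delta(aX+b,aY+c)=a\,\delta(X,Y)+c-b\qquad(a>0).$$

COROLLARY 2.2. *Suppose that, for some $m$ and $n$, a measure of shift $\delta$ admits on $\mathfrak F$ a median unbiased estimate, a bounded exact confidence interval, or an exact test of $\delta=0$ with nonconstant power. Then there are $F,G,H\in\mathfrak F$ with*

$$\delta(F,G)=\delta(G,H)=\delta(H,F)>0.\tag{2.7}$$

PROOF. Suppose first that $\delta(F,G)+\delta(G,H)+\delta(H,F)$ always vanishes. Let $X_0$ have density $f_0$, and put $c(a)=\delta(X_0,aX_0)$. Then

$$c(ab)=c(a)+ac(b)=c(b)+bc(a),$$

whence $c(a)=c_0(a-1)$ for a constant $c_0$. It follows that $\mu(X)=\delta(X_0,X)+c_0$ satisfies (0.2), and that $\delta(F,G)=\mu(G)-\mu(F)$. This contradicts Theorem 2.1 or Corollary 2.1.

Some cyclic sum is therefore nonzero, and by antisymmetry some cyclic sum is positive. Translations of $G$ and $H$ leave the sum unchanged and can be chosen to make its three terms equal. q.e.d.

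**2.3. An example.** Scale equivariance cannot be omitted from (0.2). Let $\mu(F)$ be the smallest $t$, not less than the median of $F$, for which $E\sin(X-t)=0$. This functional is translation equivariant. If $\mu(F)=\mu(G)$, the addition formula gives $E\sin(Y-X)=0$. Hence

$$\psi=\alpha+\min(\alpha,1-\alpha)\sin(Y_1-X_1)$$

is an exact test with nonconstant power.

**2.4. Concluding remarks.** Table 1 lists the consequences for the four parameters considered in [9], in a model containing $\mathfrak F$ with $f_0$ normal. "Additive" means that $\delta(F,G)+\delta(G,H)=\delta(F,H)$.

TABLE 1

| Parameter | Usual estimate | Additive | Nontrivial exact test | Median unbiased estimate |
|---|---|---|---|---|
| Difference of means | $\hat\Delta$ | yes | none | none |
| Difference of medians | difference of sample medians | yes | none | none |
| Difference of pseudomedians | $\Delta^*$ | yes | none | none |
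| Median of $Y-X$ | $\Delta^{**}$ | no | exists | exists |

## 3. Approximate exactness. The difference between medians

From now on $F$ and $G$ are arbitrary continuous distributions. As in [9], $\mu(F)$ is the midpoint of the set where $F=\frac12$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The *error* of a lower confidence bound $D$ is

$$\operatorname{err}(D)=\sup_{F,G}|P(D>\Delta)-\alpha|.\tag{3.1}$$

For $\alpha=\frac12$ this measures the median bias of $D$ as an estimate.

Call $(F,G)$ *regular* if, near their medians $\xi$ and $\eta$, the two distributions have positive Lipschitz densities $f$ and $g$. Call a sequence of bounds *efficient* at such a pair if it is equivalent to the large-sample bound that would be used if $f(\xi)$ and $g(\eta)$ were known:

$$D=\operatorname{med}Y_j-\operatorname{med}X_i-z_\alpha\Big\{\frac1{4mf^2(\xi)}+\frac1{4ng^2(\eta)}\Big\}^{1/2}+o_P(N^{-1/2}).\tag{3.2}$$

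**3.1. Lower bound for the error.** We need the fact that an entire function of moderate growth cannot be large on a short interval only.

LEMMA 3.1. *Let $\ell\ge1$, $b\ge e^{-\ell}$ and $\tau=(16e^5)^{-1}\ell^{-1/2}$. Let $\gamma$ be entire, with $|\gamma(x+iy)|\le4e^{4y^2}$. If $|\gamma(x)|\le b$ for real $x$ with $|x|\ge2\tau$, then $|\gamma(x)|\le2b$ for all real $x$.*

PROOF. Let $H$ be the supremum of $|\gamma|$ on the real line. We may assume $H\ge e^{-\ell}$. The three lines theorem on the strips $0\le\pm y\le\ell^{1/2}$ gives, for $|y|\le\ell^{-1/2}$,

$$|\gamma(x+iy)|\le H(4e^{4\ell}/H)^{1/\ell}\le4e^5H .$$

By Cauchy's inequality, $|\gamma'(x)|\le4e^5\ell^{1/2}H$. Hence $H\le b+2\tau\cdot4e^5\ell^{1/2}H=b+H/2$. q.e.d.

Define the *slope* $\sigma$ of a test $\psi$ as the derivative at $q=0$ of its power when $X\sim N(0,1)$ and $Y\sim N(qN^{-1/2},1)$. With $E_0$ referring to two standard normal samples,

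$$\sigma=E_0(\psi S),\qquad S=N^{-1/2}\textstyle\sum_jY_j,\qquad|\sigma|\le1.\tag{3.3}$$

THEOREM 3.1. *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\psi$ be a test with slope $\sigma$ such that $|E\psi-\alpha|\le\delta$ for all pairs of positive densities with equal medians. Then*

$$\delta\ge c\,\sigma^2(N\log N)^{-1/4}-N^{-1}.$$

PROOF. We may assume $\sigma\ne0$. Take $\ell=\log N$ and $\tau$ as in Lemma 3.1, and put

$$b=\delta+N^{-1},\qquad\kappa=|\sigma|/6,\qquad\theta=\kappa\tau^{1/2}N^{-1/4}.$$

Choose $N_0$ so that $\tau^{-1/2}N^{-1/4}<\varphi(2)$ for $N\ge N_0$. In particular $\theta<\tau$. Define

$$w(x)=\{\Phi(\theta N^{-1/2})-\tfrac12\}\,\big(1-|N^{1/2}x-\theta|/\tau\big)_+ .$$

This function vanishes for $|x|\ge2\tau N^{-1/2}$, and $|w'|\le(2\pi)^{-1/2}\theta/\tau<\varphi(2)$. Furthermore

$$\int\frac{w'^2}{\varphi}\,dx\le\frac{\theta^2}{\pi\varphi(\frac12)\,\tau N^{1/2}}\le\frac{\kappa^2}N.\tag{3.4}$$

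For complex $p$ and $q$ let

$$k_p(x)=\varphi(x-pN^{-1/2})-w'(x),\qquad g_q(y)=\varphi(y-qN^{-1/2}).$$

Let $\beta(p,q)$ be the integral of $\psi$ against $\prod k_p(x_i)\prod g_q(y_j)$. It is an entire function.

For real $p$ with $|p|\le N^{1/2}$, $k_p$ is a positive density. Its median is $pN^{-1/2}$ if $|p|\ge2\tau$, and $\theta N^{-1/2}$ if $p=0$. Hence

$$|\beta(p,p)-\alpha|\le\delta\quad(2\tau\le|p|\le N^{1/2}),\qquad|\beta(0,\theta)-\alpha|\le\delta.\tag{3.5}$$

For complex $p$ and $q$ we have $\int k_p=\int g_q=1$ and $\int|g_q|^2/\varphi=e^{|q|^2/N}$. By (3.4),

$$\int|k_p|^2/\varphi\le1+2(e^{|p|^2/N}-1)+2/N\le e^{2(|p|^2+1)/N}.$$

The Schwarz inequality now yields $|\beta(p,q)|\le\exp(1+|p|^2+|q|^2/2)$. Therefore $\gamma(p)=e^{-2p^2}\{\beta(p,p)-\alpha\}$ satisfies

$$|\gamma(x+iy)|\le4\exp(-x^2/2+4y^2).$$

Together with (3.5), this shows that $|\gamma(x)|\le b$ for all real $x$ with $|x|\ge2\tau$. Lemma 3.1 gives $|\beta(0,0)-\alpha|\le2b$, and so $|\beta(0,\theta)-\beta(0,0)|\le3b$.

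Differentiation under the integral sign shows that $|\partial_q^2\beta(0,q)|\le2$ for real $q$. By Taylor's formula,

$$|\partial_q\beta(0,0)|\le3b/\theta+\theta.\tag{3.6}$$

On the other hand $\partial_q\beta(0,0)=E_0(\psi S\Lambda)$, where $\Lambda=\prod k_0(X_i)/\varphi(X_i)$. By (3.3) and (3.4),

$$|\sigma-\partial_q\beta(0,0)|\le\{E_0(\Lambda-1)^2\}^{1/2}\le(e^{\kappa^2}-1)^{1/2}\le2\kappa.\tag{3.7}$$

Since $\theta\le\kappa$, (3.6) and (3.7) give $6\kappa\le3\kappa+3b/\theta$. Thus $b\ge\kappa\theta=\sigma^2\tau^{1/2}N^{-1/4}/36$. q.e.d.

COROLLARY 3.1. *Let $m/N\to\lambda\in(0,1)$. If the bounds $D$ are efficient at $F=G=\Phi$, then*

$$\liminf\,(N\log N)^{1/4}\operatorname{err}(D)>0 .$$

PROOF. Apply Theorem 3.1 to the test which rejects when $D>0$. By Bahadur's representation [1], $N^{1/2}(\operatorname{med}Y_j-\operatorname{med}X_i)$ and $S$ are jointly asymptotically normal with means zero and covariance 1. The first has limiting variance $v^2=\pi/\{2\lambda(1-\lambda)\}$. By (3.2) and the uniform integrability of $S$, the slope (3.3) tends to $\varphi(z_\alpha)/v>0$. q.e.d.

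**3.2. Attainment of the exponent.** In the following construction a vanishing fraction of the data is used to check whether the two quantile functions are nearly linear around $\frac12$.

THEOREM 3.2. *Let $0<\lambda_0\le\frac12$ and $\rho_N=N^{-1/4}\log N$. There are a constant $C=C(\alpha,\lambda_0)$ and randomized lower bounds $D$, defined for all $m,n\ge\lambda_0N$ and finite for large $N$, such that*

(i) *$1-\alpha\le P(D\le\Delta)\le1-\alpha+C\rho_N$ for all continuous $F$ and $G$, and*

(ii) *$D$ is efficient at every regular pair.*

PROOF. Let $N$ be large, and put

$$M=\lfloor N(\log N)^{-1/2}\rfloor,\quad h=(M^{-1}\log N)^{1/2},\quad i_0=\lfloor M/2\rfloor,\quad J=\lceil4Mh\rceil .$$

Set aside the first $M$ observations of each sample as a pilot sample. The remaining sizes $m_1=m-M$ and $n_1=n-M$ are at least $\max(M,\lambda_0N/2)$. Let $\tilde X$ and $\tilde Y$ be the order statistics of ranks $\lceil m_1/2\rceil$ and $\lceil n_1/2\rceil$ in the remaining samples.

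For $|j|\le J$ let $x_j$ and $y_j$ be the pilot order statistics of rank $i_0+j$. Define

$$s_1=\frac{(M+1)(x_J-x_{-J})}{2J},\qquad e_1=\max_{|j|\le J}\Big|x_j-x_0-\frac{js_1}{M+1}\Big|,$$

and define $s_2,e_2$ in the same way from the $y_j$. Put

$$s=\{s_1^2/(4m_1)+s_2^2/(4n_1)\}^{1/2},\qquad A=\{e_1+e_2\le\rho_Ns\}.$$

For $0<a<1$ let

$$D_a=\tilde Y-\tilde X-z_as\qquad\text{on }A.\tag{3.8}$$

Outside $A$, use an independent randomization to set $D_a=y_J-x_{-J}$ with probability $a$, and $D_a=y_{-J}-x_J$ otherwise.

We first show that, with $C_1$ depending only on $\lambda_0$,

$$|P(D_a>\Delta)-a|\le C_1\rho_N\qquad\text{for all }a\text{ and all continuous }F,G.\tag{3.9}$$

Let $K$ be the quantile function of $F$, with $K(\frac12)$ defined to be the median $\xi$. It is strictly increasing. We may write $X_i=K(U_i)$ with independent uniform $U_i$. Then $x_j=K(u_j)$ and $\tilde X=K(\tilde U)$ for the corresponding uniform order statistics. Represent the second sample likewise, with $\tilde V$ in place of $\tilde U$. Put

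$$\omega_1=\max_{|j|\le J}|u_j-u_0-j/(M+1)|,$$

and let $\omega_2$ be the same quantity for the second sample.

The uniform pilot order statistics may be written $S_i/S_{M+1}$, where the $S_i$ are partial sums of independent standard exponential variables. These ratios are independent of $S_{M+1}$. Hence, by Doob's inequality,

$$(M+1)E\omega_1=E\max_{|j|\le J}\Big|S_{i_0+j}-S_{i_0}-\frac{jS_{M+1}}{M+1}\Big|\le4J^{1/2}+\frac J{(M+1)^{1/2}}\le5J^{1/2}.$$

Thus

$$E\omega_1=E\omega_2=O\big(N^{-3/4}(\log N)^{5/8}\big).\tag{3.10}$$

Let $\Omega$ be the event that the empirical distribution functions of all four uniform samples are within $h$ of the uniform distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $P(\Omega^c)\le8e^{-2Mh^2}=8N^{-2}$. On $\Omega$,

$$u_{-J}\le\tfrac12-2h\le\tilde U\le\tfrac12+2h\le u_J,\tag{3.11}$$

and similarly for the second sample. In particular, on $\Omega$,

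$$y_{-J}-x_J<\Delta<y_J-x_{-J}.\tag{3.12}$$

If $u_j\le u\le u_{j+1}$, then $x_j\le K(u)\le x_{j+1}$. It follows that, throughout $[u_{-J},u_J]$,

$$|K(u)-x_0-s_1(u-u_0)|\le e_1+s_1(\omega_1+1/M).$$

On $\Omega$ we may, by (3.11), apply this at $\tilde U$ and at $\frac12$. Subtraction gives

$$|\tilde X-\xi-s_1(\tilde U-\tfrac12)|\le2e_1+2s_1(\omega_1+1/M),$$

and the analogous inequality holds for $\tilde Y$. Since $s_1,s_2\le2N^{1/2}s$, we have on $A\cap\Omega$

$$|(\tilde Y-\tilde X-\Delta)/s-Z|\le W,\tag{3.13}$$

where

$$Z=\{s_2(\tilde V-\tfrac12)-s_1(\tilde U-\tfrac12)\}/s,\qquad W=2\rho_N+4N^{1/2}(\omega_1+\omega_2+2/M).$$

Condition on the uniform pilot samples. This fixes $s_1$, $s_2$, $W$ and the occurrence of $A$. The variables $2m_1^{1/2}(\tilde U-\frac12)$ and $2n_1^{1/2}(\tilde V-\frac12)$ remain independent. By the Berry–Esseen theorem for sample quantiles [15], their distribution functions are uniformly within $O(N^{-1/2})$ of $\Phi$. Since $Z$ is a linear combination of them whose squared coefficients sum to one, the same holds for $Z$.

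By (3.8) and (3.13), the conditional probability of $D_a>\Delta$ on $A$ differs from $a$ by at most

$$O(N^{-1/2})+W+P(\Omega^c\mid\text{pilot}).$$

Outside $A$ it differs from $a$ by at most the last term, by (3.12). As $EW=O(\rho_N)$ by (3.10), this proves (3.9).

Now take $D=D_a$ with $a=\alpha-C_1\rho_N$. For the finitely many $N$ for which this number is not positive or the construction does not apply, take $D=-\infty$ and enlarge $C$. This proves (i).

Finally let $(F,G)$ be regular. Then

$$K(u)=\xi+(u-\tfrac12)/f(\xi)+O\big((u-\tfrac12)^2\big)$$

near $\frac12$. On $\Omega$ all the $u_j$ are within $7h$ of $\frac12$. So, uniformly in $|j|\le J$,

$$x_j-x_0=\frac j{(M+1)f(\xi)}+O(\omega_1+h^2).$$

By (3.10), $s_1\to1/f(\xi)$ in probability and $e_1=o_P(\rho_NN^{-1/2})$. The corresponding statements hold for the second sample, and therefore $P(A)\to1$.

Since $M/N\to0$, Bahadur's representation for the uniform samples shows that $\tilde X$ and $\tilde Y$ differ from the medians of the full samples by $o_P(N^{-1/2})$. As $z_a\to z_\alpha$, (3.8) reduces to (3.2). q.e.d.

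Thus, for comparable sample sizes, the smallest error (3.1) compatible with efficiency at all regular pairs lies between constant multiples of $(N\log N)^{-1/4}$ and $N^{-1/4}\log N$. We have not determined the logarithmic factor, and the construction has not been tuned for use in small samples. The lower bound applies to each endpoint of an efficient interval. It makes no assertion about the total coverage of a two-sided interval, in which the errors of the endpoints may partly cancel.
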